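# When Side Payments Meet Crowdsourced Queues: A Counterexample to the Factor-2 Guarantee and Short Proofs of Two Corrected Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers increasingly choose a server from queue lengths reported by earlier customers. For such a system, Li, Duan and Shroff show that myopic choices have an infinite price of anarchy (PoA). Their main theorem states that a budget-balanced side-payment mechanism brings the PoA below 2 for any number of variable servers. We show that this theorem is false as stated: with one variable server and geometric service times, the mechanism's PoA is infinite. The failure persists as the discount factor ρ tends to 1, even with an initial budget. We then give short proofs of two corrected versions. First, for one geometric server with no buffer and a fresh initial report, the unchanged mechanism loses a factor less than max{2, 1/ρ}, which is sharp for ρ ≤ 1/2. Second, if the platform may cover a budget shortfall by posting a toll on the servers it does not advise, it achieves PoA = 1 with ex-post budget balance. This holds for any number of servers, buffer size and service distribution, and the toll is never collected. We also reprove the myopic lower bound in full.

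*Index Terms:* mobile crowdsourcing, queueing system, price of anarchy, side-payment mechanism.

## I. Introduction

At restaurants, theme parks and airport checkpoints, a customer often knows a queue only through an earlier visitor's report [2]. Each visit refreshes the report but may also lengthen the queue. A selfish customer weighs neither effect and may ignore the platform's advice [3]. Li, Duan and Shroff [1] study this problem under the name human-in-the-loop learning. Their Theorem 1 says that myopic choices have an infinite price of anarchy (PoA). Their Theorem 2 says that a charge-then-reward mechanism, which we call the *LDS mechanism*, has PoA below 2 for any number $N\ge1$ of variable servers.

Regulating a queue by prices is a classical subject. Naor [4] shows that a toll restores the social optimum in an observable queue, and Edelson and Hildebrand [5] treat the unobservable case. Gilboa-Freedman, Hassin and Kerner [6] find that the PoA in Naor's model is unbounded when arrivals outpace service. Admission rules that pause after each entry are studied in [7], [8], and payments to myopic explorers in [9]. However, the platform in [1] faces a further constraint: it must finance every reward from earlier charges.

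Our aim was a simpler proof of [1, Theorem 2]. No proof at full strength exists, because the statement fails for two separate reasons.

- The first is *the empty initial budget*. The first customer cannot be paid to stay away, and the resulting delay can cost a factor $1/\rho$, where $\rho$ is the discount factor.
- The other is *the cost of keeping a slow server uncongested*. Most arrivals must be paid to stay away, and the few who enter cannot finance this.

Our contributions are as follows.

- *The myopic bound.* We prove [1, Theorem 1] in full from one lemma about a full queue (Theorem 1). The instance, and the idea of letting some customers skip the full queue, are from [1].
- *Counterexamples.* For one geometric server, the same lemma refutes [1, Theorem 2] (Proposition 1). Moreover, no ex-post budget-balanced mechanism that leaves the unchosen server free of charge has bounded PoA, even as $\rho\to1$ (Theorem 2).
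- *The factor 2 for the unchanged mechanism.* For one geometric server with no buffer and a fresh initial report, the loss is below $\max\{2,1/\rho\}$ (Theorem 3).
- *A repair for every $N$.* Posting the unaffordable part of a reward as a toll gives PoA $=1$, with a proof of a few lines (Theorem 4). This changes the mechanism. The principle is that of Naor's toll, and steering by transfers that are announced but never made also underlies [10].

We use none of the lemmas or propositions of [1]. Its proofs are in a supplement that is absent from the arXiv version, so we do not compare the arguments line by line.

Sections II and III give the model and the two policies. Section IV treats the myopic policy and Section V treats side payments. Section VI checks a numerical instance and Section VII concludes. All proofs are in the appendices.

## II. System Model

We use the model of [1]. One customer arrives in each slot $t=1,2,\dots$ and chooses between reliable server 1 and variable server 2. Server 2 has buffer size $K\ge0$, so it holds at most $K+1$ customers. We call a choice of server 2 a *visit*.

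Except in Section V-C, we take $N=1$ and geometric service times with parameter $\mu\in(0,1)$. This is the case written out in [1, Eq. (4)].

### A. Information Learning

The platform publishes the last reported queue length $k$ and its age $\alpha\ge1$. Given the platform's information, the actual queue length is distributed as

$$\tilde k=\big(k-\mathrm{Bin}(\alpha,\mu)\big)^+ .\tag{1}$$

Choosing server 1 moves the state to $(\alpha+1,k)$. A visit moves it to $(1,Q)$, where $Q=\min\{\tilde k+1,K+1\}$. A visitor who finds $\tilde k=K+1$ is blocked and returns to server 1.

### B. Customers' Service Utilities

Server 1 gives utility $r_1>0$. Server 2 has benefit $r_2>0$, waiting cost $h\ge0$ and retrial cost $c>0$. Let $S(j)$ be the sum of $j$ service times, and let $\rho\in(0,1)$. A visitor who finds $j$ customers obtains

$$R_2(j)=\begin{cases}\mathbb E\Big[\rho^{S(j)}r_2-h\sum_{i=0}^{S(j+1)-1}\rho^i\Big],& j\le K,\\ r_1-c,& j=K+1.\end{cases}\tag{2}$$

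Since $S(j)$ increases with $j$, the function $R_2$ is nonincreasing on $\{0,\dots,K\}$. The expected utility of a visit and its excess over server 1 are

$$g(\alpha,k)=\mathbb E[R_2(\tilde k)],\qquad x(\alpha,k)=g(\alpha,k)-r_1 .$$

## III. Problem Formulation for the Two Policies

The *value* of a policy is the expected sum of the customers' service utilities, with weight $\rho^{t-1}$ on customer $t$. Payments are transfers and are not counted.

### A. The Myopic Policy

A myopic customer visits exactly when $x(\alpha,k)\ge0$. We write $V^{(m)}$ for the resulting value and $A^{(m)}(k)$ for the least $\alpha$ with $x(\alpha,k)\ge0$.

### B. The Social Optimum

The optimal value satisfies

$$V^*(\alpha,k)=\max\big\{r_1+\rho V^*(\alpha+1,k),\; g(\alpha,k)+\rho\,\mathbb E[V^*(1,Q)]\big\}.\tag{3}$$

Let $A^*(k)$ be the least $\alpha$ at which the second term attains the maximum. Either threshold is $\infty$ if no such $\alpha$ exists.

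We use one standard fact [11, Ch. 6]. In a discounted Markov decision process with countably many states, finitely many actions and bounded rewards, a stationary policy attaining the maximum in the Bellman equation is optimal among all randomized, history-dependent policies.

The PoA [12] of a policy or mechanism with value $V$ is the supremum of $V^*/V$ over parameters and initial states. As in [1, Eq. (10)], the parameters include $\rho$ and $K$. We regard the ratio as infinite if $V\le0$.

## IV. PoA Analysis of the Myopic Policy

Let $s=(1,K+1)$ be the state in which the queue has just been reported full.

**Lemma 1.** *A visit at $s$ returns the system to $s$. If $g(s)\ge r_1$, then $g(\alpha,k)\ge g(s)$ in every state, and*

$$V^*(s)\ge\frac{r_1+\rho\,g(2,K+1)}{1-\rho^2},\qquad g(2,K+1)\ge r_1+(1-\mu)c .\tag{4}$$

This gives [1, Theorem 1] with an explicit rate of divergence.

**Theorem 1.** *For one geometric server, if $\mu=c/(R_2(K)+c-r_1)$, then*

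$$\mathrm{PoA}^{(m)}\ge\frac{V^*(s)}{V^{(m)}(s)}\ge\frac{1+\rho\,g(2,K+1)/r_1}{1+\rho}\ge1+\frac{\rho(1-\mu)c}{(1+\rho)r_1}.$$

*For fixed $K,\rho,\mu,h,r_1$, the condition can be met for every $c>0$ by a choice of $r_2$. Hence $\mathrm{PoA}^{(m)}=\infty$.*

Both proofs are in Appendix A. Intuitively, myopic customers visit so often that retrial costs cancel the whole advantage of server 2. Visiting in every second slot retains a gain proportional to $c$.

## V. Budget-Balanced Side-Payment Mechanisms

Let $p_t$ be the payment of customer $t$, negative for a reward. The budget $B$ starts at $B_0$, which is $0$ unless stated otherwise. A mechanism is *ex-post budget balanced* if $B_0+\sum_{t\le T}p_t\ge0$ almost surely for every $T$.

Prices are attached to servers, and an indifferent customer follows the platform's advice. The LDS mechanism needs this convention, since its payments leave customers exactly indifferent.

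### A. Limits of the Benchmark Mechanism

**Definition 1 (LDS mechanism [1, Definition 6]).** A cycle starts at a state $(1,k)$ and ends with the next visit.

- If $A^{(m)}(k)=A^*(k)$, customers act myopically and pay nothing.
- If $A^{(m)}(k)>A^*(k)$, the visit occurs at age $A^*(k)$.
- If $A^{(m)}(k)<A^*(k)$, the visit occurs at the first age $\alpha\ge A^{(m)}(k)$ at which $x(\alpha,k)>B$ or $\alpha=A^*(k)$.

In the last two cases, each user of server 1 pays $-x(\alpha,k)$ and the visitor pays $x(\alpha,k)$.

The first case, the stop at $A^*(k)$ and the choice $B_0=0$ come from [1, Algorithm 1]. That pseudocode prints its budget test with the opposite sign, which would overdraw the budget. We use the test of [1, Definition 6]. Write $V^{\mathrm{LDS}}$ for the mechanism's value.

**Proposition 1.** *For one geometric server and any fixed $K,\rho,\mu,h,r_1$,*

$$\sup_{r_2,c}\frac{V^*(s)}{V^{\mathrm{LDS}}(s)}\ge\frac1\rho .$$

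*Thus the LDS mechanism has infinite PoA, and [1, Theorem 2] is false.*

The proof is in Appendix B. One might hope to save the theorem by taking $\rho$ near 1, supplying an initial budget, or scheduling the rewards better. The next result shows that these changes do not suffice.

**Definition 2 (Compensating mechanism).** Let $I_t\in\{0,1\}$ indicate a visit by customer $t$, and let $x_t$ be the excess in the state it sees. A mechanism is *compensating* if

$$p_t\le(2I_t-1)x_t\quad\text{for all }t.\tag{5}$$

Condition (5) says that no customer would rather use the other server for free. Every payment in Definition 1 satisfies it.

**Theorem 2.** *Consider one geometric server with $\mu=h=c=\frac14$, $r_1=1$ and $r_2=K+3$. For each $K$ there is $\rho_K<1$ such that the following holds for $\rho\in[\rho_K,1)$. From any initial state and any $B_0\ge0$, the value $V$ of any ex-post budget-balanced compensating mechanism satisfies*

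$$V\le\frac{19}{8(1-\rho)}+(K+1)^2+\frac{B_0}2,\qquad\text{while}\qquad V^*\ge\frac{K+4}{8(1-\rho)}-\frac{(K+1)^2}{2}.$$

*In particular, $\limsup_{\rho\to1}V/V^*\le19/(K+4)$ for fixed $K$ and $B_0$. On these instances the LDS mechanism belongs to this class.*

The proof, in Appendix C, combines the budget constraint with a quadratic drift inequality of the kind standard in queueing [13]. Intuitively, a visitor's charge finances about one reward, so about half of the customers visit. The server can handle only a quarter of them. The queue therefore stays nearly full, which is the overload effect found in [6] for unregulated customers.

### B. The Factor 2 Without a Buffer

When $K=0$, the excess is concave in the age. This is enough to recover the claimed constant for $\rho\ge\frac12$.

**Theorem 3.** *For one geometric server with $K=0$, started at state $(1,1)$,*

$$V^*(1,1)<\max\{2,1/\rho\}\;V^{\mathrm{LDS}}(1,1).$$

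*For each $\rho\le\frac12$, the constant $1/\rho$ cannot be lowered.*

The proof is in Appendix D. Every cycle after the first inherits enough budget to be at least half as productive as an optimal cycle. The first cycle costs at most a factor $1/\rho$, and the proof shows that the two losses do not multiply.

### C. A Repaired Mechanism for Any Number of Servers

Now allow any $N\ge1$, with arbitrary and possibly different buffer sizes and service distributions. As in [1, Section IV-C], a blocked customer chooses again among the servers it has not tried. At each decision it maximizes immediate expected utility minus price.

Fix a deterministic socially optimal policy. One exists by the fact in Section III, with the platform's history as the state.

Theorem 2 shows that a repair must sometimes put a price on a server that is not chosen. We do so only when the budget runs short.

**Definition 3 (Repaired mechanism).** At each decision, let $u_i$ be the immediate expected utility of available server $i$, given the published information. Let $i^*$ be the optimal policy's choice, and put

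$$d=u_{i^*}-\max_{i\ne i^*}u_i,\qquad p=\max\{d,-B\},$$

with $d=0$ if only one server is available. The platform advises $i^*$ at price $p$ and posts the toll $p-d\ge0$ on every other server.

If $B+d\ge0$, the toll is zero and the customer pays the utility difference $d$, as in the last two cases of Definition 1. Otherwise the platform offers its whole budget as a reward and posts the shortfall as a toll.

**Theorem 4.** *For every $N\ge1$, all buffer sizes and service distributions, every $\rho\in(0,1)$ and every initial state, the mechanism of Definition 3 is ex-post budget balanced and has value $V^*$. Its PoA is therefore $1<2$, and no toll is ever collected.*

The proof is in Appendix E. Adding any $\varepsilon>0$ to the tolls makes the advice strictly best and changes no actual payment.

Individual rationality is a separate claim in [1], namely its Lemma 5. For $N=1$, our mechanism leaves each customer a net expected utility of at least $\min\{r_1,g(\alpha,k)\}$, because $p\le\max\{d,0\}$. This is what the LDS mechanism leaves the customers it charges.

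We do not promise each customer the utility of its best toll-free choice. With $B_0=0$, no ex-post budget-balanced mechanism of bounded PoA can do so. In the instances of Appendix B, that promise forces the first customer to visit, and inequality (6) then applies.

## VI. Numerical Verification

The following counterexample can be checked by hand. Take

$$K=0,\quad \mu=\tfrac12,\quad \rho=\tfrac14,\quad r_1=1,\quad r_2=111,\quad h=7,\quad c=100 .$$

Then $R_2(0)=r_2-h/(1-\rho(1-\mu))=103$ and $R_2(1)=-99$. Hence $g(1,1)=2$ and $g(2,1)=52.5$. Visiting in every second slot gives $V^*(1,1)\ge226/15>15$.

Diverting the first customer would cost 1, and the budget is 0. So this customer visits and the state returns to $(1,1)$. Therefore

$$\frac{V^{\mathrm{LDS}}(1,1)}{V^*(1,1)}\le\frac{2+\frac14V^*(1,1)}{V^*(1,1)}<\frac{23}{60},$$

and the inefficiency ratio exceeds $2.6$.

## VII. Conclusions

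The myopic lower bound of [1] holds, but its factor-2 guarantee fails already for one geometric server. For such a server with no buffer and a fresh initial report, the guarantee holds on all instances exactly when $\rho\ge\frac12$. For general systems, posting budget shortfalls as tolls attains the social optimum. We leave open whether the unchanged mechanism has a constant guarantee for fast servers with buffers when $\rho$ is near 1.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* At $s$ we have $\tilde k\in\{K,K+1\}$, so a visitor reports $K+1$. Also,

$$x(s)=\mu\big(R_2(K)-r_1\big)-(1-\mu)c .$$

If $x(s)\ge0$, then $R_2(K)>r_1>R_2(K+1)$, so $R_2$ is nonincreasing on all of $\{0,\dots,K+1\}$. By (1), $g$ is then nondecreasing in $\alpha$ and nonincreasing in $k$. In particular, $g\ge g(s)$.

Send odd-numbered customers to server 1 and even-numbered customers to server 2. Each visitor sees age 2 and obtains at least $g(2,K+1)$. This gives the first bound in (4). Conditioning on whether a service ends in the first slot gives the second:

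$$g(2,K+1)\ge\mu R_2(K)+(1-\mu)g(s)\ge r_1+(1-\mu)c.\qquad\blacksquare$$

*Proof of Theorem 1.* The condition on $\mu$ says that $x(s)=0$. Myopic customers then keep the system at $s$, so $V^{(m)}(s)=r_1/(1-\rho)$. The stated bounds follow from (4).

Finally, $x(s)$ is a strictly increasing affine function of $r_2$ that is negative at $r_2=0$. It therefore takes every nonnegative value at some $r_2>0$. ∎

## Appendix B: Proof of Proposition 1

For each $c$, choose $r_2$ with $x(s)=1$. By Lemma 1, every choice has expected utility at least $r_1$, so $V^{\mathrm{LDS}}(s)>0$. Since $A^{(m)}(K+1)=1$ and $x(s)>B_0=0$, the first customer visits and the state returns to $s$. No continuation is worth more than $V^*(s)$, whatever the budget. Hence

$$V^{\mathrm{LDS}}(s)\le r_1+1+\rho V^*(s).\tag{6}$$

By (4), $V^*(s)\to\infty$ as $c\to\infty$. Dividing (6) by $V^*(s)$ proves the bound, and letting $\rho\to0$ gives an infinite PoA. ∎

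## Appendix C: Proof of Theorem 2

*The instance.* For $j\le K$, as $\rho\to1$,

$$R_2(j)-r_1\to r_2-h(j+1)/\mu-r_1=K+1-j .$$

Choose $\rho_K$ so that, for $\rho\ge\rho_K$,

$$\big|R_2(j)-r_1-(K+1-j)\big|\le\tfrac14,\qquad 0\le j\le K+1.\tag{7}$$

The case $j=K+1$ holds because $c=\frac14$.

A visitor is blocked with probability at most $\frac34$, so $x\ge\frac14\cdot\frac34-\frac34\cdot\frac14=0$ in every state. Thus $A^{(m)}\equiv1$, and the second case of Definition 1 never occurs. The LDS mechanism therefore pays only rewards it can afford and is ex-post budget balanced.

Let $L_t$ be the actual queue length when customer $t$ arrives, and let $D_t=K+1-L_t$ be the free space. Under any policy,

$$L_{t+1}=\big(L_t+I_t\mathbf 1\{D_t>0\}-\xi_t\big)^+,\tag{8}$$

where $\xi_t$ is Bernoulli$(\frac14)$ and independent of $(L_t,I_t)$. By (7), $x_t$ is within $\frac14$ of the conditional mean of $D_t$ given the platform's information and $I_t$.

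*Upper bound.* Fix $T$ and put $X=\sum_{t\le T}\mathbb E[I_tD_t]$ and $Y=\sum_{t\le T}\mathbb E[D_t]$. Budget balance and (5) give

$$0\le B_0+2X-Y+T/4.\tag{9}$$

By (8), $0\le D_{t+1}\le D_t+\xi_t-I_t\mathbf 1\{D_t>0\}$. Hence $D_{t+1}^2\le D_t^2+2D_t(\xi_t-I_t)+1$. Taking expectations and summing,

$$0\le(K+1)^2+Y/2-2X+T.\tag{10}$$

Adding half of (9) to (10) gives $X\le9T/8+C$, where $C=(K+1)^2+B_0/2$. So the expected undiscounted utility $U_T$ of the first $T$ customers satisfies

$$U_T\le T+X+T/4\le19T/8+C .$$

*Lower bound.* Let each customer visit independently with probability $\frac18$. By (8), $L_{t+1}^2\le L_t^2+2L_t(I_t-\xi_t)+1$. Taking expectations and summing gives

$$\sum_{t\le T}\mathbb E[L_t]\le4T+4(K+1)^2 .$$

By (7), customer $t$ has expected utility at least $1+(K-\mathbb E[L_t])/8$. This policy therefore has

$$U_T\ge(K+4)T/8-(K+1)^2/2 .$$

*Discounting.* The value of any policy equals $(1-\rho)\sum_{T\ge1}\rho^{T-1}U_T$. This average sends $aT+b$ to $a/(1-\rho)+b$, which gives both bounds. ∎

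## Appendix D: Proof of Theorem 3

Every visit resets the state to $(1,1)$. With $a=R_2(0)-r_1$, the excess at age $j$ is

$$x(j)=a-(a+c)(1-\mu)^j .$$

If $a\le0$, every excess is negative, both thresholds are infinite, and the mechanism is optimal. So let $a>0$. Then $x$ is increasing, concave and eventually positive as a function of a real variable.

Visiting in every $\ell$-th slot has value $r_1/(1-\rho)+w_\ell$, where

$$w_\ell=\varphi_\ell\,x(\ell),\qquad\varphi_\ell=\frac{\rho^{\ell-1}}{1-\rho^\ell}.$$

Some $w_\ell$ is positive, so $n=A^*(1)$ is finite and $V^*(1,1)=r_1/(1-\rho)+w_n$ with $w_n>0$. In particular, $A^{(m)}(1)\le n$. The mechanism is optimal if equality holds, so assume the third case of Definition 1. The budget then stays nonnegative.

*Step 1: cycle lengths.* Put $\sigma_j=x(1)+\dots+x(j)$, and let $f$ be the least $j$ with $\sigma_j>0$. A cycle that starts with budget $B$ has budget $B-\sigma_{j-1}$ at age $j$. It therefore ends at the first $j$ with $\sigma_j>B$ or $j=n$.

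If $f\ge n$, every cycle has length $n$ and the mechanism is optimal. So let $f<n$. The first cycle has length $f$. Every cycle has some length $\ell\ge f$ and leaves a budget of at least $x(\ell)\ge x(f)\ge\sigma_f$. Hence all later cycles have lengths in $\{f+1,\dots,n\}$.

*Step 2: the value of a cycle.* Let $\theta=(f+1)/2$, so that $1\le\theta\le f$. By Jensen's inequality, $x(\theta)\ge\sigma_f/f>0$. For $f\le\ell<n$, concavity then gives

$$x(\ell)\ge\frac{\ell-\theta}{n-\theta}\,x(n)\ge\frac{\ell-\theta}{n-1}\,x(n).$$

The quantity $1/(\ell\varphi_\ell)$ is $(1-\rho)$ times the mean of $1,\rho^{-1},\dots,\rho^{-(\ell-1)}$, so it increases with $\ell$. Thus $\ell\varphi_\ell\ge(n-1)\varphi_{n-1}\ge(n-1)\varphi_n/\rho$, and

$$w_\ell\ge\Big(1-\frac\theta\ell\Big)\frac{w_n}{\rho},\qquad f\le\ell<n .$$

With $\kappa=\min\{1,1/(2\rho)\}$, we obtain

$$w_f\ge(1-1/f)\,\kappa w_n,\qquad w_\ell\ge\kappa w_n\quad(f<\ell\le n).$$

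*Step 3: summation.* A cycle of length $\ell$ that starts after $\tau$ slots contributes discounted excess $(\rho^\tau-\rho^{\tau+\ell})w_\ell$. The first cycle has weight $1-\rho^f$, and the later weights sum to $\rho^f$. Since $1-\rho^f\le f(1-\rho)$,

$$V^{\mathrm{LDS}}(1,1)-\frac{r_1}{1-\rho}\ge\Big(1-\frac{1-\rho^f}{f}\Big)\kappa w_n\ge\rho\kappa w_n=\min\{\rho,\tfrac12\}\,w_n .$$

The strict inequality of the theorem follows from $r_1>0$. Sharpness is Proposition 1 with $K=0$. ∎

## Appendix E: Proof of Theorem 4

For every available $i\ne i^*$, the definition of $d$ gives $u_i-(p-d)\le u_{i^*}-p$. So the customer chooses $i^*$ and pays $p$, and the budget becomes $B+p\ge0$. By induction, every decision is that of the socially optimal policy, and the value is $V^*$. ∎
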